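# A Short Proof of Strong Convergence for the Split Feasibility Algorithm with W-Mapping

Claude

*Autonomous unpublished manuscript*

Gao, Liu, and Li proved that a viscosity algorithm with a W-mapping converges strongly for every consistent split feasibility problem in real Hilbert spaces. Their stepsizes stay in a compact subinterval of $(0,2/(1+\|A\|^2))$, and their viscosity parameters in $[0,1]$ tend to zero and have a divergent sum. We give a short, self-contained proof under the same hypotheses. The squared distance to the limit, minus a multiple of the residual, satisfies a recursion that can be iterated directly. The proof needs no preliminary bound on the iterates, no subsequences, no weak convergence, and no estimate of $x_{n+1}-x_n$.

## 1. Introduction

Let $H_1$ and $H_2$ be real Hilbert spaces, let $C\subseteq H_1$ and $Q\subseteq H_2$ be nonempty closed convex sets, and let $A\colon H_1\to H_2$ be bounded and linear. The split feasibility problem (SFP) of Censor and Elfving [1] asks for a point of

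$$S=\{x\in C: Ax\in Q\}. \tag{1}$$

It arises, for example, in radiation therapy planning [2]. The set $S$ is the zero set of the residual

$$f(x)=\|x-P_Cx\|^2+\|Ax-P_QAx\|^2, \tag{2}$$

where $P_C$ and $P_Q$ are the metric projections.

In 2002, Byrne [3] proposed the CQ-algorithm for this problem. In 2018, Wang [4] studied gradient steps for residuals of the form (2), with an anchor term to obtain strong convergence. In 2021, Gao, Liu, and Li [5] combined such steps with Moudafi's viscosity method [6] and a W-mapping $W_n$ (see [7]):

$$\begin{aligned} y_n&=x_n-\tau_n\left[x_n-P_Cx_n+A^*(I-P_Q)Ax_n\right],\\ x_{n+1}&=\alpha_n\psi(x_n)+(1-\alpha_n)W_ny_n, \end{aligned} \tag{3}$$

where $\psi$ is a contraction. For $S\neq\varnothing$ and parameters as in Algorithm 1 below, they showed that $\{x_n\}$ converges strongly to the point $x^*=P_S\psi(x^*)$.

Their proof rests on an estimate of the form

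$$\|x_{n+1}-x^*\|^2\le(1-\tilde\alpha_n)\|x_n-x^*\|^2+2\alpha_n\langle\psi(x^*)-x^*,x_{n+1}-x^*\rangle-t_nf(x_n). \tag{4}$$

To use it, they bound the iterates, show that an auxiliary upper limit is finite, and choose a subsequence attaining it. They then locate the weak cluster points of this subsequence by demiclosedness, prove that $x_{n_k+1}-x_{n_k}\to0$, and apply Xu's lemma [8]. The other standard approach selects the subsequence by the lemma of Maingé [9] or that of Saejung and Yotkaew [10]; see Aoyama and Kohsaka [11] for a general viscosity theorem. This approach still requires boundedness, weak cluster points, and a comparison of consecutive iterates, as in the recent treatment of W-mappings by Sulaver [12, Theorem 4.3].

The proof below removes these steps. In (4), the residual is evaluated at $x_n$ and the inner product at $x_{n+1}$. We work instead with

$$E_n=\|x_n-x^*\|^2-cf(x_n)$$

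for a small constant $c>0$. In the recursion for $E_n$, both terms are evaluated at $x_{n+1}$. They can therefore be compared by one inequality, Lemma 2, which holds at every point of $H_1$ and does not involve the algorithm.

The closest argument known to us is that of May [13], which builds on Cominetti, Peypouquet, and Sorin [14]. May obtains a direct recursion for a regularized gradient projection method by comparison with the minimum of a penalized function. That argument uses decreasing parameters, a regularizing term that is a gradient, and the summability of $\|x_{n+1}-x_n\|^2$. Our Lemma 2 is a form of the same classical fact that penalized minimum values converge. The descent estimate (10) is the one in [5], and the expansion leading to (12) is customary for viscosity methods. Weak compactness was removed from related convergence proofs by Kohlenbach [15] and by Ferreira, Leuştean, and Pinto [16]. Our contribution is the use of $E_n$ to join these ingredients, which we have not seen elsewhere.

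Section 2 proves two elementary lemmas. Section 3 states the algorithm and proves its convergence.

## 2. Preliminaries

In this section, $H$ is a real Hilbert space.

**Definition 1.** For a nonempty closed convex set $D\subseteq H$, the projection $P_Dx$ is the point of $D$ nearest to $x$.

We recall its textbook properties (see [17]). For $p\in D$, the function $t\mapsto\|x-P_Dx-t(p-P_Dx)\|^2$ on $[0,1]$ is smallest at $t=0$. Differentiating there gives

$$\langle x-P_Dx,\,p-P_Dx\rangle\le0. \tag{5}$$

Two equivalent forms of (5) are

$$\langle x-P_Dx,\,x-p\rangle\ge\|x-P_Dx\|^2,\qquad \|P_Dx-p\|^2\le\|x-p\|^2-\|x-P_Dx\|^2. \tag{6}$$

Adding two instances of (5) gives $\|P_Dx-P_Dy\|^2\le\langle x-y,P_Dx-P_Dy\rangle$, so $P_D$ is nonexpansive.

The first lemma is also classical.

**Lemma 1.** *Nonempty bounded closed convex sets $D_1\supseteq D_2\supseteq\cdots$ in $H$ have a common point.*

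*Proof.* Put $p_k=P_{D_k}0$. By (6), $\|p_k-p_m\|^2\le\|p_m\|^2-\|p_k\|^2$ for $m\ge k$. Thus the bounded sequence $\{\|p_k\|^2\}$ is nondecreasing, and $\{p_k\}$ is Cauchy. Its limit lies in every $D_k$. □

**Lemma 2.** *Let $f\colon H\to[0,\infty)$ be continuous and convex, with nonempty zero set $S$. Let $u\in H$ and $z=P_Su$. For any $\gamma,\rho>0$, there is an integer $k\ge1$ such that*

$$2\langle u-z,x-z\rangle<\gamma\left(\|x-z\|^2+\rho\right)+kf(x)\qquad\text{for all }x\in H. \tag{7}$$

*Proof.* Let $D_k$ be the set of points $x$ at which the inequality fails. These sets are closed, convex, and decreasing in $k$, and they lie in the ball $\|x-z\|\le2\|u-z\|/\gamma$. A common point $p$ would satisfy $f(p)=0$, since $k$ is arbitrary. Then $p\in S$, and (5) would give $\gamma\rho\le2\langle u-z,p-z\rangle\le0$, which is false. By Lemma 1, some $D_k$ is empty. □

## 3. Main Results

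Assume that $S\ne\varnothing$. The squared distance to a nonempty closed convex set is continuous and convex. Hence so is the residual $f$ in (2), and $S$ is closed and convex.

The W-mapping of [5] is $W_n=U_{n,1}$, where

$$U_{n,n+1}=I,\qquad U_{n,i}=(1-\eta_i)I+\eta_iP_CU_{n,i+1},\qquad \eta_i=\frac1{n-i+1}\quad(1\le i\le n). \tag{8}$$

For $n=0$, this gives $W_0=I$. By (6), $P_C$ does not increase the distance to a point of $C$. Compositions and convex combinations preserve this property, so

$$\|W_ny-p\|\le\|y-p\|\qquad(y\in H_1,\ p\in C). \tag{9}$$

**Algorithm 1** (see [5]). Let $\psi\colon H_1\to H_1$ be a contraction with constant $\delta\in[0,1)$. From any $x_0\in H_1$, generate $\{x_n\}$ by (3), where

1. $0<\varepsilon\le\tau_n\le\dfrac{2}{1+\|A\|^2}-\varepsilon$;
2. $\alpha_n\in[0,1]$, $\lim_{n\to\infty}\alpha_n=0$, and $\sum_{n=0}^\infty\alpha_n=\infty$.

The convention $\alpha_n\in[0,1]$ is implicit in [5], where it is used in inequality (20). We need it only for large $n$.

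**Theorem 1** ([5, Theorem 1]). *If $S\neq\varnothing$, the sequence $\{x_n\}$ of Algorithm 1 converges strongly to the unique point $x^*\in S$ satisfying $x^*=P_S\psi(x^*)$.*

*Proof.* The contraction $P_S\psi$ has a unique fixed point $x^*$ by Banach's theorem. Put

$$v=\psi(x^*)-x^*,\qquad \gamma=\frac{1-\delta}{2},\qquad d_n=\|x_n-x^*\|,\qquad E_n=d_n^2-\gamma\varepsilon^2f(x_n).$$

First, we estimate the gradient step. Let $g_n=x_n-P_Cx_n+A^*(I-P_Q)Ax_n$. Since $x^*\in C$ and $Ax^*\in Q$, the first inequality in (6) gives $\langle g_n,x_n-x^*\rangle\ge f(x_n)$. The triangle and Cauchy–Schwarz inequalities give $\|g_n\|^2\le(1+\|A\|^2)f(x_n)$. Hence

$$\|y_n-x^*\|^2\le d_n^2-\tau_n\left[2-\tau_n(1+\|A\|^2)\right]f(x_n)\le d_n^2-\varepsilon^2f(x_n). \tag{10}$$

In particular, $\varepsilon^2f(x_n)\le d_n^2$. Therefore

$$\|y_n-x^*\|^2\le E_n,\qquad \delta d_n^2\le(1-\gamma)d_n^2\le E_n\le d_n^2. \tag{11}$$

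Second, we estimate the viscosity step. Take the inner product of

$$x_{n+1}-x^*=\alpha_n\left(\psi(x_n)-\psi(x^*)\right)+(1-\alpha_n)(W_ny_n-x^*)+\alpha_nv$$

with $2(x_{n+1}-x^*)$. By (9) and $2ab\le a^2+b^2$,

$$2d_{n+1}^2\le\alpha_n\delta\left(d_n^2+d_{n+1}^2\right)+(1-\alpha_n)\left(\|y_n-x^*\|^2+d_{n+1}^2\right)+2\alpha_n\langle v,x_{n+1}-x^*\rangle.$$

Both $\delta d_n^2$ and $\|y_n-x^*\|^2$ are at most $E_n$ by (11), so

$$(1+2\gamma\alpha_n)d_{n+1}^2\le E_n+2\alpha_n\langle v,x_{n+1}-x^*\rangle. \tag{12}$$

Finally, fix $\rho>0$ and take $k$ from Lemma 2 with $u=\psi(x^*)$ and $z=x^*$. Choose $N$ such that $k\alpha_n\le\gamma\varepsilon^2$ for $n\ge N$. For these $n$, inserting (7) at $x=x_{n+1}$ into (12) gives

$$(1+\gamma\alpha_n)d_{n+1}^2-\gamma\varepsilon^2f(x_{n+1})\le E_n+\gamma\alpha_n\rho.$$

The left side equals $E_{n+1}+\gamma\alpha_nd_{n+1}^2$, which is at least $(1+\gamma\alpha_n)E_{n+1}$. Thus

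$$E_{n+1}-\rho\le\frac{E_n-\rho}{1+\gamma\alpha_n}\le\cdots\le\frac{E_N-\rho}{\prod_{j=N}^n(1+\gamma\alpha_j)}. \tag{13}$$

The product is at least $1+\gamma\sum_{j=N}^n\alpha_j$, which tends to infinity. Hence $\limsup_{n\to\infty}E_n\le\rho$ for every $\rho>0$. Since $(1-\gamma)d_n^2\le E_n$ and $\gamma\le1/2$, it follows that $d_n\to0$. □

**Remark 1.** The proof uses $W_n$ only through the inequality $\|W_ny-x^*\|\le\|y-x^*\|$. With the other hypotheses unchanged, Theorem 1 therefore holds for any mappings $W_n\colon H_1\to H_1$ satisfying this inequality for all $y$. In particular, the weights in (8) may be arbitrary numbers in $[0,1]$, whereas inequality (33) of [5] uses $\eta_1=1/n\to0$.

A constant contraction gives the anchored method of [5].

**Algorithm 2.** Fix $u,x_0\in H_1$. With $y_n$ as in (3) and $\{\tau_n\}$, $\{\alpha_n\}$ as in Algorithm 1, set

$$x_{n+1}=\alpha_nu+(1-\alpha_n)W_ny_n. \tag{14}$$

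**Corollary 1.** *If $S\ne\varnothing$, the sequence $\{x_n\}$ of Algorithm 2 converges strongly to $P_Su$.*

*Proof.* Apply Theorem 1 with $\psi\equiv u$ and $\delta=0$. □
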